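# Competitive Influence Maximization within Time Constraints: Copying Is the Only Linear Threshold Rule That All Competitors Can Approximate, Unless Densest k-Subgraph Can Be Approximated

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Linear Threshold (LT) model has been extended to competing products in many ways. If every user copies one random neighbor, each competitor has a $(1-1/e-\epsilon)$-approximation algorithm. Other natural rules have been handled only by heuristics or data-dependent bounds. We show that this divide is forced. We consider any fixed number of competitors and every causal, time-invariant rule that depends on the weights a node receives and reduces to the LT model when only one competitor is present. If the rule is not copying, and every competitor can approximate its best influence by a deadline within a factor $\rho(n)$, then Densest $k$-Subgraph has a randomized $O(\rho(n^c))$-approximation for some constant $c$. This holds on acyclic networks with unit costs and weights $1/\text{in-degree}$. Under the randomized Almost-Exponential Time Hypothesis, some competitor therefore cannot achieve the ratio $2^{(\log n)^{1-\epsilon}}$. If the rule treats the competitors symmetrically, none can. The result covers separated thresholds with any tie-breaking rule and the weight-proportional model.

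**Keywords:** social networks; competitive influence maximization; linear threshold model; fair competition; hardness of approximation

## 1. Introduction

Influence Maximization (IM) asks for a small set of users from which a product spreads as widely as possible. Kempe et al. [1] proved that the expected spread in the LT model is submodular, which gives a $(1-1/e-\epsilon)$-approximation. When products compete, a model must also say what a user does after hearing about several of them.

Borodin et al. [2] proposed weight-proportional adoption and separated thresholds, and showed that neither is submodular. Lu et al. [3] restored submodularity with the K-LT model, in which a user in effect copies one random neighbor. Pham et al. [4] argued that a realistic model needs a budget, a deadline and fair competition. They introduced the Budgeted Competitive Influence Maximization (BCIM) problem with a new tie-breaking rule. Their objective is not submodular either, and they obtained a data-dependent guarantee by the sandwich method [5].

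These works leave open which forms of competition admit a worst-case guarantee, for two reasons. Firstly, a failure of submodularity does not exclude a good approximation. Secondly, each work treats particular rules, so another rule might behave better.

In this paper, we study all rules at once. We require only that a rule be causal and time-invariant, depend on the weights a node receives, and agree with the LT model for a single competitor. It may be non-monotone, discontinuous, biased, or dependent on the entire history. Our main contributions are the following:

- For any fixed number of competitors and every such rule other than copying, approximation algorithms for all competitors under a deadline give one for Densest $k$-Subgraph (DkS). For a fair rule, an algorithm for one competitor suffices (Theorem 2). The reduction is randomized, and we do not claim NP-hardness of approximation.
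- Without any complexity assumption, for each such rule and some competitor, no nonnegative submodular function approximates the objective within a factor $n^c$ on all networks (Corollary 3). This limits the sandwich method.
- We determine the role of competitor-specific weights. Copying is approximable when the largest weights on the edges into each node sum to at most 1 (Theorem 1). Under any higher limit, every rule is as hard as DkS (Theorem 3).

**Organization.** Section 2 reviews related work and Section 3 gives preliminaries. Section 4 defines the rules and states the main theorem, which is proved in Section 5. Section 6 presents consequences and limits, and Section 7 concludes. Two proofs are deferred to Appendix A.

## 2. Related Work

### 2.1. Influence Maximization

Mossel and Roch [6] proved that submodular local influence gives submodular global influence. Schoenebeck and Tao [7] proved polynomial inapproximability for every fixed 2-quasi-submodular local function. Their theorem is the closest to ours in spirit, because the local rule is fixed before the reduction. It concerns one cascade and a prescribed failure of submodularity. In our setting each cascade alone is exactly LT, and the interaction between cascades is arbitrary.

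### 2.2. Competitive Influence Maximization

Borodin et al. [2] proved that separated thresholds are NP-hard to approximate within $n^{1/2-\epsilon}$. For that model, with freely chosen weights, their bound is stronger than ours. Separated thresholds and their tie-breaking rules were studied further in [4,8,9]. The copying rule is due to Lu et al. [3], and a version for negative opinions appears in [10].

For cascade models, Chen and Zhang [11] characterized submodularity in the comparative independent cascade model. Tong et al. [12] reduced DkS to a multi-cascade problem whose activation functions are part of the input.

We borrow several devices. Layered networks that amplify a nonlinearity appear in [7,13]. Approximating a large population by a differential equation goes back to Kurtz [14], and the conflict graph in Section 5.2 follows Feige et al. [15]. Our main new step is to extract a hardness gadget from an arbitrary deviation from copying.

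## 3. Preliminaries

Table 1 lists the main notation.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $A,B,C$ | competitors, also called colors |
| $(C,t)$, $\emptyset$ | records: adopted $C$ at step $t$; never activated |
| $a_{C,t}$ | weight received from in-neighbors with record $(C,t)$ |
| $\Phi$, $\tau$, $L$ | rule, deadline, budget |
| $\mathbb I(S)$ | expected influence of the seed set $S$ by step $\tau$ |
| $\Delta$, $\Delta_B$ | simplex of color frequencies; its face $z_B=0$ |
| $W$ | polynomial vector field derived from $\Phi$ |

### 3.1. Competitive Linear Threshold Models

A network is a directed graph on $n$ nodes. There is a fixed set of at least two colors. Each edge has a rational weight $w_C(u,v)\ge0$ for each color $C$, with $\sum_u w_C(u,v)\le1$. The *load* of the network is
$$\max_v\sum_u\max_C w_C(u,v).$$
A network is *uniform* if every weight into $v$ equals the reciprocal of the in-degree of $v$. Uniform networks have load at most 1.

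In the following models, thresholds are independent and uniform in $[0,1]$.

- **Separated thresholds** [2,4,8]. A node has one threshold for each color and adopts the first color whose active weight reaches its threshold. A tie-breaking rule resolves simultaneous crossings.
- **Weight-proportional adoption** [2]. A node activates when the total active weight reaches its single threshold. It chooses a color in proportion to the weights of all active in-neighbors.
- **K-LT** [3]. Activation is the same, but the color is chosen in proportion to the weights of the in-neighbors activated in the preceding step.

### 3.2. Densest k-Subgraph

DkS asks for $k$ vertices of a graph that induce as many edges as possible. An algorithm has *ratio* $\rho\ge1$ if it runs in randomized polynomial time and returns, with probability at least $2/3$, a solution of value at least $\mathrm{OPT}/\rho$. The algorithm of [16] has ratio $O(n^{1/4+\epsilon})$ for DkS.

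The *randomized Almost-Exponential Time Hypothesis* (Almost-ETH) states that for no $\gamma>0$ can a randomized algorithm decide 3SAT on $N$ variables in time $O(2^{N^{1-\gamma}})$. It implies that DkS has no algorithm with ratio $2^{(\log n)^{1-\epsilon}}$ for any $\epsilon\in(0,1)$. This is Theorem 1 of Manurangsi [17], stated there for deterministic algorithms. His reduction is deterministic, so it also gives the randomized version.

## 4. Models and Problem Definition

### 4.1. Competitive Rules

The *record* of a node is $(C,t)$ if it adopts color $C$ at step $t$, and $\emptyset$ if it is never activated. The *exposure* of $v$ is the array $a=(a_{C,t})$, where $a_{C,t}$ is the total $w_C$-weight of the in-neighbors with record $(C,t)$.

**Definition 1.** A *rule* $\Phi$ assigns to each exposure $a$ a distribution $\Phi(a)$ on $\emptyset$ and the records $(C,t)$ with $t\ge1$. It must satisfy three conditions.

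- **(R1) Causality.** $\Phi(a)(C,t+1)$ depends only on the entries of $a$ at steps up to $t$.
- **(R2) Time invariance.** Delaying $a$ by one step delays $\Phi(a)$ by one step.
- **(R3) Consistency with LT.** If at most one color occurs in $a$, then
$$\Phi(a)(C,t+1)=a_{C,t}\quad\text{for all }C,t.\tag{1}$$

The rule is *copying* if Equation (1) holds for every exposure of total weight at most 1. It is *fair* if it commutes with permutations of the colors. It is *prompt* if activation at step $t+1$ requires a nonzero exposure at step $t$.

Seeds of color $C$ have record $(C,0)$. At step $t+1$, each inactive node independently adopts $C$ with the probability that $\Phi$ gives to $(C,t+1)$, conditioned on no earlier activation. This is well defined by (R1). On an acyclic network, it is equivalent to drawing the records from $\Phi$ in topological order.

All three models of Section 3.1 are prompt rules, and K-LT is copying. Tie-breaking by counts of newly active neighbors [9] is also covered, since our hard networks are uniform and counts are then proportional to weights.

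### 4.2. Budgeted Competitive Influence Maximization Problem

**Definition 2.** Fix a rule $\Phi$ and a competitor $A$. An instance of BCIM consists of a network, disjoint seed sets of the rivals, node costs, a budget $L$ and a deadline $\tau$. The task is to choose a set $S$ of other nodes, of cost at most $L$, that maximizes the expected number $\mathbb I(S)$ of nodes adopting $A$ by step $\tau$.

The first theorem is essentially known [1,3].

**Theorem 1.** *If $\Phi$ is copying, every competitor has a randomized $(1-1/e-\epsilon)$-approximation algorithm on networks of load at most 1.*

**Proof.** Let each node $v$ pick at most one in-neighbor, choosing $u$ with probability $w=\max_Cw_C(u,v)$. Draw a number uniformly from $[0,w]$, and let the edge pass the colors whose weights are at least this number. A non-seed node adopts the color of its chosen neighbor one step later, if the edge passes that color. The choices of an inactive node affect no other node, so this generates the copying process.

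Follow chosen edges backwards from $v$ for at most $\tau$ steps. Stop before a rival seed or an edge that does not pass $A$. Then $v$ adopts $A$ by step $\tau$ exactly when $S$ meets the visited set. Thus $\mathbb I$ is a coverage function.

Polynomially many samples estimate all values of $\mathbb I$ within an additive $\epsilon/2$. The optimum is at least 1 unless no node is affordable. Sviridenko's $(1-1/e)$-approximation for monotone submodular maximization under a knapsack constraint [18] completes the proof. ∎

Our main result is the converse.

**Theorem 2.** *Let $\Phi$ be any rule that is not copying. There is a constant $c$ such that the following holds for every nondecreasing $\rho$. If every competitor has an algorithm for BCIM with ratio $\rho(n)$, then DkS has an algorithm with ratio $O(\rho(n^c))$.*

*The algorithms need only work on acyclic uniform networks of bounded in-degree, with unit costs and at most one seed per rival. If $\Phi$ is fair, an algorithm for one competitor suffices. If $\Phi$ is prompt, the statement also holds without a deadline.*

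Together with Section 3.2, this gives the following.

**Corollary 1.** *Assume randomized Almost-ETH, and let $\Phi$ not be copying. Then some competitor has no algorithm with ratio $2^{(\log n)^{1-\epsilon}}$ for any $\epsilon\in(0,1)$. If $\Phi$ is fair, this holds for every competitor.*

## 5. Our Proposed Reduction

**Outline.** We define two kinds of gadget and show that either one encodes DkS (Sections 5.1 and 5.2). We then represent the earliest deviation from copying by a nonzero polynomial vector field, which a layered network can follow for polynomial time (Section 5.3). The behavior of this field when one color is rare has three possible forms, and each yields a gadget (Section 5.4).

Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on $\Phi$. Vector norms are $\ell_1$ norms.

### 5.1. Gadgets

A *gadget* is a random acyclic uniform network with input nodes, called *terminals*, and one output. Probabilities refer to both its wiring and the diffusion. A *relay* is a node with one in-neighbor. By (R3), it repeats that neighbor's record one step later. We use private paths of relays to synchronize signals and to avoid parallel edges.

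Terminals and outputs have nominal times. A record is *early*, *punctual* or *late* according to its nominal time. It is *on time* if it is early or punctual, and *absent* if it is late or $\emptyset$.

When $A$ is the optimizing competitor, each rival that we use has one seed, with nominal time 0. Gadgets read the choices of $A$ through two kinds of *port*:

- A *source port* has no in-neighbor. Its record is $(A,0)$ if seeded and $\emptyset$ otherwise.
- A *blocking port* has the seed of a rival $B$ as its only in-neighbor. Its record is $(A,0)$ if seeded and $(B,1)$ otherwise.

A port has nominal time 0 when it supplies $A$, and 1 when it supplies $B$. The *response* of a gadget is the probability that its output is an on-time $A$.

**Definition 3.** A *$\delta$-AND gadget* reads two ports and the rival seeds. Its response is some $q>0$ when both ports are seeded, and at most $\delta q$ otherwise.

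A *$\delta$-valve* for colors $A,B$ has two terminals, the *token* and the *trigger*, and may read the seeds of the other colors. It has two properties:

- If the token is a punctual $A$ and the trigger is a punctual $B$, the output is a punctual $A$ with probability at least $1-\delta$.
- If the records of the token and trigger do not include both $A$ and $B$, the output is $\emptyset$ with probability at least $1-\delta$.

**Lemma 1.** *Let $\Phi$ not be copying. There is a constant $c'$ such that, for all small $\delta$, one can list $\mathrm{poly}(1/\delta)$ gadgets that can be sampled in time $\mathrm{poly}(1/\delta)$. For some competitor, one of them is a $\delta$-valve or a $\delta$-AND gadget with $q\ge\delta^{c'}$. All in-degrees are bounded.*

We prove Lemma 1 in Sections 5.3 and 5.4.

### 5.2. From Gadgets to Densest k-Subgraph

**Lemma 2.** *Take a family of gadgets, called tests, that read ports and rival seeds. Let $Z(S)$ be the sum of their responses when the ports in $S$ are seeded. Given $L$ and $\gamma>0$, we can sample a unit-cost instance with budget $L$, and a number $Q$, such that with probability at least $0.9$:*

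- *$\mathbb I(S)\le Q(Z(S)+3\gamma)$ for every feasible $S$;*
- *$\mathbb I(S)\ge Q(Z(S)-\gamma)$ for every set $S$ of ports.*

*The time is polynomial in the total size of the tests, $L$ and $1/\gamma$.*

**Proof.** Take $R$ independent copies of each test, sharing only ports and rival seeds. Delay all outputs to a common nominal time $\tau-1$, and attach an audience of $M$ relays to each. An audience adopts $A$ by step $\tau$ exactly when its output is an on-time $A$.

For polynomial $R$, Hoeffding's inequality and a union bound show that the sampled copies have total response $R(Z(S)\pm\gamma)$ for every set $S$ of ports. A seed that is not a port affects only one copy and its audience. Let $n_0$ be the number of nodes outside the audiences. Choose $R\ge L/\gamma$, $M\ge n_0/\gamma$ and $Q=MR$. ∎

**Proof of Theorem 2.** Let $(H,k)$ be a DkS instance with $h$ vertices and optimum $\mathrm{OPT}$. We may assume that $h$ is large, $k\ge2$ and $H$ has an edge. Put $\delta=h^{-10}$ and $\gamma=\delta^{c'}/4$. We try every gadget in Lemma 1 and keep the densest solution found, including one that contains a single chosen edge. It suffices to analyze the successful gadget.

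*Case 1: an AND gadget.* Give each vertex $u$ two ports $u_1,u_2$ of the required kinds. For each ordered pair $(u,v)$ of adjacent vertices, make a test reading $u_1$ and $v_2$. Set $L=2k$.

Let $Y(S)$ count the tests with both ports in $S$. By Lemma 2, $\mathbb I(S)\le Qq(Y(S)+2)$. Seeding both ports of the vertices in an optimal solution gives influence at least $Qq\,\mathrm{OPT}$. Hence an algorithm with ratio $\rho$ returns $S$ with $Y(S)+2\ge\mathrm{OPT}/\rho$.

At most $2k$ vertices have a port in $S$, and they induce at least $Y(S)/2$ edges. Delete vertices of minimum degree until at most $k$ remain. This keeps at least a fraction $k(k-1)/(2k(2k-1))\ge1/6$ of those edges.

*Case 2: a valve.* Build a graph $H'$ with a vertex $(i,u,j,v)$ for all $1\le i<j\le k$ and all ordered adjacent pairs $(u,v)$. This vertex places $u$ in position $i$ and $v$ in position $j$. Two vertices of $H'$ are adjacent if they place different vertices in one position, or one vertex in different positions.

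An independent set of size $Y$ in $H'$ gives at most $k$ vertices of $H$ inducing at least $Y$ edges. Conversely, $H'$ has an independent set of size $\mathrm{OPT}$. It has at most $h^4$ vertices.

Give each vertex $x$ of $H'$ a blocking port and a test consisting of valves in series. The first valve has port $x$ as its token and the seed of $B$ as its trigger. One more valve follows for each neighbor of $x$, with the preceding output as token and that neighbor's port as trigger.

If $x$ is seeded and none of its neighbors is, a punctual $A$ passes through the whole series with probability at least $1-h^4\delta$. Otherwise, consider the first valve if $x$ is unseeded, and the valve of the first seeded neighbor if $x$ is seeded. Except with probability $\delta$ per valve, this valve sees only one of $A,B$ and outputs $\emptyset$. The same then holds for all later valves.

Let $Y(S)$ count the seeded ports with no seeded neighbor, and set $L=|V(H')|$. We have $|Z(S)-Y(S)|\le h^8\delta\le1/4$. By Lemma 2, the algorithm returns $S$ with $Y(S)+1\ge\mathrm{OPT}/(2\rho)$. The ports counted by $Y(S)$ form an independent set.

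In both cases the network has at most $h^c$ nodes, and we obtain ratio $O(\rho(h^c))$. Repetition raises the success probability to $2/3$.

For a fair rule, an algorithm for one competitor serves all of them. For a prompt rule, no late record occurs in the AND gadgets constructed below, because none occurs at their inputs. The upper bounds for valves hold regardless of time. The deadline can therefore be omitted for prompt rules. ∎

### 5.3. The Vector Field of a Rule

Choose a minimal set of colors on which $\Phi$ is not copying, and discard the other colors. Let $K$ be its size; $K\ge2$ by (R3). From now on, **Equation (1) holds whenever at least one color is missing.**

Choose $d$ such that some exposure violating Equation (1) has total weight at most 1 and entries that are multiples of $1/d$. These are the exposures of nodes with in-degree $d$ in uniform networks. Let $T$ be the least $t$ at which Equation (1) fails for one of them.

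The *type* of a record is the record itself if its time is at most $T$, and *blank* otherwise. Write a distribution on types as $(e,z)$. Here $e$ gives the probabilities of the *early types* $(C,t)$ with $t<T$. The probabilities of the types $(C,T)$ form the vector
$$z\in\Delta=\Big\{z\in\mathbb R_{\ge0}^K:\ \sum_Cz_C\le1\Big\}.$$

Suppose that a node has $d$ in-neighbors with independent types drawn from $(e,z)$. By the choice of $T$, its record is $(C,t+1)$ with probability $e_{C,t}$ for $t<T$. By (R1), its record is $(C,T+1)$ with probability
$$z_C+V_C(e,z),$$
where $V$ is a polynomial map of degree at most $d$. The multinomial probabilities are linearly independent polynomials, so $V\ne0$.

Assign distinct powers $\omega(C,t)$ of $d+1$ to the early types, with larger powers for earlier times. The weight of a monomial in $e$ is the sum of these numbers over its factors. Distinct monomials of degree at most $d$ have distinct weights.

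Expand $V$ in monomials of $e$. Let $e^m$ be the monomial of least weight with a nonzero coefficient. Denote its weight by $\kappa$, its degree in the variables of color $C$ by $\mu_C$, and its coefficient by $W(z)$. Thus **$W$ is a nonzero polynomial vector field on $\Delta$.** If $T=0$, then $W=V$ and $\kappa=\mu_C=0$.

The following gadget makes a population follow $W$. It has a bounded number of terminals with weights $x_i\ge0$, where $\sum_i x_i\le1$. Some terminals are marked as *catalysts* of a color.

**Algorithm 1: Generate a mixer with parameters $\xi,N,D$.**

1. Create layers $0,\dots,D$ of $N$ nodes, with nominal times $t_j=t_0+2j$. A record at time $t_j-T+t$ in layer $j$ is in *slot* $t$. Types in that layer are read from slots.
2. Each node of layer 0 independently selects at most one terminal and slot. For each type $(C,t)$ occurring in $e^m$ and each catalyst of $C$, it selects that catalyst and slot $t$ with probability $\xi^{\omega(C,t)}$. Given that none of these is selected, it selects terminal $i$ and slot $T$ with probability $x_i$.
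3. Join each selected terminal to its node by a relay path, so that a punctual record lands in the selected slot. A node with no selection has no in-neighbor.
4. Each node of a later layer independently draws $d$ nodes of the preceding layer with probability $\xi$, and one node otherwise. Draws are uniform and with replacement. Each drawn node is joined through a new relay.
5. The output is a relay attached to a uniformly random node of layer $D$.

The *duration* of the mixer is $s=D\xi^{\kappa+1}$. An *$\varepsilon$-solution* is a piecewise linear curve in $\Delta$ with $\|z'-W(z)\|\le\varepsilon$ away from its corners.

**Lemma 3.** *For $\bar s\ge1$ and $0<\varepsilon<1$, there are $\xi\le\varepsilon$ and $N$, with $1/\xi$ and $N$ at most $\mathrm{poly}(\bar s/\varepsilon)$, such that every mixer of duration $s\le\bar s$ has the following properties.*

*(a) Suppose that some color is missing from the terminals. The output then repeats the record of a terminal or is $\emptyset$. It repeats terminal $i$ with probability at most $x_i+\varepsilon$, and does so with the nominal delay with probability at least $x_i-\varepsilon$.*

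*(b) Suppose that each terminal is punctual or absent, and that each punctual catalyst has its marked color. Let $z^\circ_C$ be the total weight of punctual terminals of color $C$. Let $J_C$ count the punctual catalysts of $C$, and put $\nu=\prod_CJ_C^{\mu_C}$, where $0^0=1$.*

*With probability at least $1-\varepsilon$, the early types have total frequency at most $\varepsilon$ in every layer. Moreover, the slot-$T$ frequencies trace an $\varepsilon$-solution of duration $\nu s$ that starts within $\varepsilon$ of $z^\circ$. For $\nu=0$, this means that they remain within $\varepsilon$ of $z^\circ$.*

The proof is in Appendix A. We call $\varepsilon$ the *accuracy*. In case (b), the output is early with probability $O(\varepsilon)$, and the end of the curve gives its probabilities of being punctual in each color. Rounding a duration to a multiple of $\xi^{\kappa+1}$ changes these by $O(\varepsilon)$.

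### 5.4. From the Vector Field to Gadgets

For a color $B$, let $\Delta_B=\{z\in\Delta:z_B=0\}$. Write
$$W=z_B^{\,i}\,U,$$
where the polynomial map $U$ does not vanish identically on $\Delta_B$. We call this face:

- *catalytic* if $U_B$ vanishes identically on it;
- *invading* if $U_B$ is positive somewhere on it;
- *absorbing* otherwise, in which case $U_B<0$ on a dense open subset of it.

If a component $W_A$ is identically zero, then $\Delta_A$ is catalytic.

#### 5.4.1. Cells

Fix colors $A\ne B$ and a rational point $p$ in the relative interior of $\Delta_B$. A *cell* is a mixer of accuracy at most $\eta$ with one terminal for each color, marked as the catalyst of that color. The $B$-terminal, called the trigger, has weight $\eta$. Every other $C$-terminal has weight $p_C$. The $A$-terminal is called the token, and the remaining terminals are the seeds of their colors.

When all terminals are punctual and have their own colors, let $\alpha$ and $\beta$ be the probabilities that the output is a punctual $A$ and a punctual $B$.

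**Lemma 4.** *Suppose that there is a constant $c_0>0$ such that, for all small $\eta$, some cell of size $\mathrm{poly}(1/\eta)$ satisfies*

*(i) $\alpha\le p_A-c_0$, or*

*(ii) $\alpha\ge p_A+c_0$ and $\beta\ge c_0$.*

*Then $\delta$-AND gadgets of size $\mathrm{poly}(1/\delta)$ with $q\ge\delta^{O(1)}$ exist.*

**Proof.** We may assume $c_0<p_A$. Put $\ell$ cells in series with a common trigger. The first token is a source port, called port 1, and each later token is the preceding output. Write $F(b_1,b_2)$ for the response, where $b_j=1$ if port $j$ is seeded. Always $F(0,0)=0$.

(i) Let the trigger be a blocking port, called port 2. If it is seeded, color $B$ is missing. Lemma 3(a) gives
$$F(1,1)\ge(p_A-c_0/2)^\ell,\qquad F(0,1)=O(\ell\eta).$$

Now seed only port 1. Say that a cell *fails* if it outputs an early $A$, or outputs a punctual $A$ from a token that is not an on-time $A$. Until a failure occurs, each token falls into one of three cases.

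- It is a punctual $A$. The output is then early with probability $O(\eta)$.
- It has another color. The cell then contains no $A$.
- It is absent. If $\mu_A>0$, then $\nu=0$ and the output is an on-time $A$ with probability $O(\eta)$. If $\mu_A=0$, no $A$ lands in slots $0,\dots,T$, and by (R1) and Equation (1) none appears there in later layers.

Thus some cell fails with probability $O(\ell\eta)$, and
$$F(1,0)\le(p_A-c_0)^\ell+O(\ell\eta).$$

(ii) Let the trigger be the output of one extra cell. Its token is a second source port, called port 2, and its trigger is the seed of $B$. Then $F(1,1)\ge c_0(p_A+c_0)^\ell$.

If port 2 is unseeded, the extra cell misses $A$ and outputs $B$ with probability $O(\eta)$. Otherwise the series misses $B$. Hence $F(1,0)\le(p_A+c_0/2)^\ell+O(\eta)$.

If port 1 is unseeded, $A$ can enter the series only through its trigger, and then $B$ is missing. Hence $F(0,1)=O(\ell\eta)$.

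In both cases, take $\ell$ to be a sufficiently large multiple of $\log(1/\delta)$. Then take $\eta$ to be a sufficiently high fixed power of $\delta$. ∎

#### 5.4.2. An Invading Face

**Lemma 5.** *If no face is catalytic and $\Delta_B$ is invading, the hypothesis of Lemma 4 holds.*

**Proof.** Fix $A\ne B$, so that $W_A\not\equiv0$. Write $y=z_B$. Near some relative interior point of $\Delta_B$, the component $U_B$ is at least a positive constant. The orbits of $U$ there are graphs over $y$. Let $X(y;p)$ be the orbit starting at $p\in\Delta_B$.

These orbits fill an open set. Since $U_A\not\equiv0$, their $A$-coordinates cannot all be constant. Choose a rational $p$ and a small $y_1>0$ with $X_A(y_1;p)\ne p_A$.

Let $\psi$ solve $\psi'=W(\psi)$, starting from $p$ with its $B$-coordinate raised to $\eta$. It reaches $y=y_1$ within $O(\eta)$ of $X(y_1;p)$, at a time $s=O(\eta^{-i})$. Since $\psi_B'=\psi_B^iU_B$,
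$$\int_0^s\psi_B^{\,i-1}\,dt=\int_\eta^{y_1}\frac{dy}{y\,U_B}=O(\log(1/\eta)).$$

The Jacobian of $W$ is $O(y^{i-1})$ for $0<y\le2$, including when $i=0$. As long as an $\varepsilon$-solution $z$ is within $\eta/2$ of $\psi$, we therefore have, almost everywhere,
$$\frac d{dt}\|z-\psi\|\le\varepsilon+O(\psi_B^{\,i-1})\|z-\psi\|.$$
If $z$ starts within $\varepsilon$ of $\psi(0)$, Gronwall's inequality gives $\|z-\psi\|\le\varepsilon(1+s)\eta^{-O(1)}$. This stays below $\eta/2$ when $\varepsilon$ is a sufficiently high fixed power of $\eta$.

By Lemma 3(b), the cell of duration $s$ has $\alpha=X_A(y_1;p)+O(\eta)$ and $\beta=y_1+O(\eta)$. It satisfies (i) or (ii). ∎

#### 5.4.3. Absorbing Faces

**Lemma 6.** *If all faces are absorbing, then $\delta$-AND gadgets of size $\mathrm{poly}(1/\delta)$ with $q\ge\delta^{O(1)}$ exist.*

**Proof.** We first prove a trapping property. Let $p\in\Delta_B$ satisfy $U_B(p)<0$. Choose a radius $b$, as small as we wish, and constants $c_0>0$ and $G\ge1$ such that, within distance $b$ of $p$,
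$$U_B\le-c_0,\qquad\sum_{C\ne B}|U_C|\le Gc_0.$$
Along an $\varepsilon$-solution in this neighborhood, the function
$$\sum_{C\ne B}|z_C-p_C|+Gz_B$$
increases at rate at most $G\varepsilon$. Put $b'=b/(3G)$. A solution that starts within $b'$ of $p$, and whose duration is at most $b'/\varepsilon$, therefore stays within $b$ of $p$. It also satisfies $z_B'\le-c_0z_B^i+\varepsilon$.

Fix $A\ne B$. Apply this property at a rational point $p$ in the relative interior of $\Delta_B$, with $b\le p_A/2$.

The face $\Delta_A$ is also absorbing. By density, it contains a rational point $p'$ at which the analogous property holds, such that $p'+p_A\mathbf 1_A$ lies in $\Delta$ and within $b'/2$ of $p$. Here $\mathbf 1_A$ is the unit vector of color $A$. Let $b''$, $c_1$ and $i'$ be the starting radius, constant and exponent for $p'$.

Choose a constant $r=2^\ell\ge2$ with $p_A/r\le b''/2$. Build a mixer with $r$ terminals of weight $p_A/r$, all catalysts of $A$. The seed of each other color $C$ is its catalyst and has weight $p'_C$. Use duration $s=2/(c_1\eta^{i'})$, and let the accuracy be a sufficiently high fixed power of $\eta$.

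Let $F(j)$ be the response when $j$ of the $r$ terminals are punctual $A$ and the rest are $\emptyset$. For $j=r$, the curve stays near $p$, so $F(r)\ge p_A/4$. For $j=1$, it stays near $p'$, and $z_A$ falls at rate at least $c_1\eta^{i'}/2$ whenever $z_A\ge\eta$. Hence $F(1)=O(\eta)$.

Put $\eta=\delta^{\ell+2}$. For small $\delta$, we have $F(1)\le\delta^{\ell+1}$ and $F(2^\ell)>\delta$. Thus some $0\le l<\ell$ satisfies
$$F(2^l)\le\delta^{\ell+1-l},\qquad F(2^{l+1})>\delta^{\ell-l}.$$
Connect $2^l$ terminals to each of two source ports, and connect the rest to a node with no in-neighbor. This is a $\delta$-AND gadget with $q\ge\delta^\ell$. ∎

#### 5.4.4. A Catalytic Face

**Lemma 7.** *If some face $\Delta_B$ is catalytic, then for every small $\delta$ some competitor has a $\delta$-valve or a $\delta$-AND gadget with $q\ge\delta^{O(1)}$. Its size is $\mathrm{poly}(1/\delta)$.*

**Proof.** Here $U_B$ is divisible by $y=z_B$. Take $\varepsilon=\eta^{i+2}$, and consider an $\varepsilon$-solution of duration $s_0\eta^{-i}$ that starts with $y=\eta\pm\varepsilon$.

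While $y\le2\eta$, we have $|y'|=O(\eta^{i+1})$. For a small constant $s_0$, it follows that $y$ stays in $[\eta/2,2\eta]$. Let $\bar z$ be $z$ with its $B$-coordinate set to zero. For $C\ne B$,
$$z_C'=y^i\big(U_C(\bar z)+O(\eta)\big).\tag{2}$$

The total displacement is $O(s_0)$. Suppose that the curve starts within $O(\eta)$ of a fixed $p\in\Delta_B$ with $U_A(p)\ne0$. If $s_0$ is small enough, Equation (2) moves $z_A$ by at least a positive constant, in the direction of the sign of $U_A(p)$. So if some $U_A$ is negative somewhere on $\Delta_B$, Lemma 4(i) applies.

Otherwise all components of $U$ are nonnegative on $\Delta_B$. Choose $A\ne B$ and a rational $p\in\Delta_B$ with $U_A(p)>0$. Let $r$ be a common denominator of the coordinates of $p$.

*Gates.* A *gate* is a mixer with the accuracy and duration above. It has $r$ data terminals, each of weight $(1-\eta)/r$, that are not catalysts. It also has one catalyst for each color, with weight $\eta$ for $B$ and weight zero for the other colors.

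Suppose that the catalysts are punctual in their own colors, and that each data terminal is absent or punctual in a color other than $B$. Let $f_C$ be the fraction of data terminals that are punctual $C$. Equation (2) gives three properties:

- For every $C\ne B$, the output is a punctual $C$ with probability at least $f_C-O(\eta)$.
- If $f=p$, it is a punctual $A$ with probability at least $f_A+c_0$, for a constant $c_0>0$.
- It is early or a punctual $B$, which we call a *fault*, with probability $O(\eta)$.

*Igniters.* An *igniter* has one terminal for each color, and layers $0,\dots,D'$ of $N'$ nodes. A node of layer 0 is joined to at most one terminal. It chooses each color $C\ne B$ with probability $\theta$, and otherwise has no in-neighbor.

Each node of a later layer is the output of its own gate. The data terminals of this gate are $r$ independent random nodes of the preceding layer, and its catalysts are the terminals of the igniter. The output of the igniter repeats a random node of the last layer.

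Put $D'=\lceil2/(c_0(\theta/2)^r)\rceil$ and $\zeta=\theta/(10K(D'+1))$. Choose $N'=\mathrm{poly}(1/\theta)$ so that, with probability at least $1-\theta$, all layer frequencies are within $\zeta$ of their conditional expectations. Let $\eta$ be a sufficiently small constant multiple of $\theta/(N'D')$. We claim:

- **(I1)** If all terminals are punctual in their own colors, the output is punctual with probability $1-O(\theta)$.
- **(I2)** If some color is missing from the terminals, the output is $\emptyset$ with probability $1-O(\theta)$.

For (I1), the probability of any fault is at most $\theta$. Outside this event and the event of a large deviation, the errors in each color frequency sum to at most $\theta/(5K)$ over all layers. Every color other than $B$ therefore keeps frequency at least $\theta/2$.

While the absent records have frequency at least $\theta$, a gate sees $f=p$ with probability at least $(\theta/2)^r$. The frequency of $A$ then gains $c_0(\theta/2)^r$ per layer, up to these errors. This cannot continue for $D'$ layers. So the absent frequency falls below $\theta$, and afterwards stays below $2\theta$.

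For (I2), trace the output backwards using Lemma 3(a). The trace reaches a terminal with probability $O(\theta+D'\eta)=O(\theta)$.

*Conclusion.* Set $\theta=\delta^3$. Let $q_C$ be the probability of a punctual $C$ in the situation of (I1). Rename the colors so that $q_A$ is largest; then $q_A\ge1/(2K)$.

If $q_A\ge1-\delta$, the igniter is a $\delta$-valve for $A$ and any other color.

Otherwise, (I1) gives another color, now named $B$, with $q_B\ge\delta/(2K)$. Take two igniters whose $A$-terminals are two source ports. Use the output of the first as the $B$-terminal of the second. All other terminals are rival seeds.

With both ports seeded, the response is at least $q_Aq_B\ge\delta/(4K^2)$. If the first port is unseeded, two applications of (I2) bound the response by $O(\delta^3)$. If the second port is unseeded, the second igniter can receive at most one of $A,B$, and (I2) gives the same bound. For small $\delta$, this is a $\delta$-AND gadget. ∎

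**Proof of Lemma 1.** Either some face is catalytic, or none is catalytic and one is invading, or all are absorbing. Lemmas 4–7 cover these cases. Each construction is specified by constants depending only on $\Phi$, by $\delta$, and by polynomially many choices of a depth, an index, colors and a gadget type. We list all these choices, so the reduction never evaluates $\Phi$. All in-degrees belong to $\{0,1,d\}$. ∎

## 6. Consequences and Limits

### 6.1. Published Models

**Corollary 2.** *For two competitors, Theorem 2 and Corollary 1 apply, with or without a deadline, to:*

- *weight-proportional adoption, for each competitor;*
- *separated thresholds with any fair tie-breaking rule, including that of [4], for each competitor;*
- *separated thresholds with any other tie-breaking rule, for at least one competitor.*

*Tie-breaking rules are understood to respect Definition 1.*

**Proof.** These rules are prompt. Under weight-proportional adoption, the exposure $a_{A,0}=a_{B,1}=1/2$ produces the record $(A,2)$ with probability $1/4$. Under separated thresholds, $a_{A,0}=a_{B,0}=1/2$ leaves the node inactive with probability $1/4$. Both violate Equation (1). ∎

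### 6.2. Sandwich Bounds

**Corollary 3.** *If $\Phi$ is not copying, there are $c>0$, a competitor and arbitrarily large uniform networks on which no nonnegative submodular function $g$ satisfies $g\le\mathbb I\le n^cg$.*

**Proof.** Apply Lemma 2 to one test, with $L=2$ and $\gamma=\delta^{c'+1}$.

For an AND gadget, $\mathbb I(\{u,v\})$ exceeds $\mathbb I(\{u\})+\mathbb I(\{v\})$ by a factor $\Omega(1/\delta)$. However, $g$ is subadditive.

For a valve, use the test of Section 5.2 for a vertex $x$ with two neighbors $u,v$. Then $\mathbb I(\{x\})$ exceeds $\mathbb I(\{x,u\})+\mathbb I(\{x,v\})$ by a factor $\Omega(1/\delta)$. However, $g(\{x\})\le g(\{x,u\})+g(\{x,v\})$.

Finally, $n=\mathrm{poly}(1/\delta)$, and one competitor occurs for arbitrarily small $\delta$. ∎

### 6.3. Load Greater Than One

**Theorem 3.** *Fix any rule, any competitor $A$ and any $\lambda>1$. An algorithm for $A$ with nondecreasing ratio $\rho(n)$ on networks of load at most $\lambda$ gives ratio $O(\rho(n^c))$ for DkS, for some constant $c$.*

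**Proof.** Fix a rational $0<q\le\min(1,\lambda-1)$. Give a node two in-neighbors. One is a blocking port, with weights $(w_A,w_B)=(0,1)$. The other repeats a source port after two steps, with weights $(q,0)$. Other colors have weight zero on both edges.

If the blocking port is unseeded, the node adopts $B$ at step 2 by (R1) and (R3). If it is seeded, the node adopts $A$ with probability $q$ when the source port is seeded, and never otherwise. This is an AND gadget with no error. Case 1 of Section 5.2 applies, since it does not use uniform weights. ∎

### 6.4. Limits of the Main Theorem

**The deadline is needed in general.** Let a node follow one random in-neighbor, but wait one extra step if it has already seen two colors. This is a fair rule that is not copying. Its final colors are those of copying, so it is approximable without a deadline on networks with common weights.

**Without fairness, one competitor can remain approximable.** Let a node use one threshold for the total active weight, and adopt $A$ whenever it has received any positive weight from $A$. Otherwise it adopts $B$. This rule is not copying. When $w_A=w_B$, the objective of $A$ is nevertheless a coverage function (Appendix A).

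## 7. Conclusions

We classified the causal, time-invariant, weight-based extensions of the LT model on networks of load at most 1. Under a deadline, copying is approximable for every competitor. For any other rule, approximating the problems of all competitors is as hard as approximating DkS. Thus, under randomized Almost-ETH, no new fair tie-breaking rule can give separated thresholds a constant worst-case guarantee. It remains open whether all these rules are NP-hard to approximate within a polynomial factor, and which unfair rules are approximable for the favored competitor.

## Appendix A

**Proof of Lemma 3.** (a) A color missing from the terminals is missing throughout the mixer. Equation (1) therefore holds at every node, so each node repeats a uniformly random in-neighbor. Tracing the output backwards reaches a node of layer 0, chosen independently of the selections in Step 2. That step gives the stated probabilities up to $O(\xi)$.

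(b) No record lies before slot 0 in layer 0. By (R1) and (R3), the same holds in every layer. Let $(e^{(j)},z^{(j)})$ be the type frequencies in layer $j$.

Given the layers up to $j$, the nodes of layer $j+1$ are independent. By (R2), each has type distribution
$$\big(e^{(j)},\ z^{(j)}+\xi V(e^{(j)},z^{(j)})\big).$$

In layer 0, the slot-$T$ probabilities are $z^\circ+O(\xi)$. An absent record sent towards slot $t$ lands in a later slot or is blank. For early types with $t<t'$, we have $\omega(C,t)\ge\omega(C',t')+1$. Hence an early type $\sigma=(C,t)$ has probability
$$e_\sigma=\begin{cases}(J_C+O(\xi))\,\xi^{\omega(\sigma)}&\text{if }\sigma\text{ occurs in }e^m,\\[2pt] O(\xi^{\omega(\sigma)+1})&\text{otherwise.}\end{cases}\tag{A1}$$

Put $\zeta=\xi^{\kappa+2+\max\omega}/(D+1)$, where $\max\omega=0$ if $T=0$. Take $N=\mathrm{poly}(\bar s/(\varepsilon\xi))$. By Hoeffding's inequality, with probability at least $1-\varepsilon$, every frequency in every layer is within $\zeta$ of its conditional expectation.

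On this event, the early frequencies drift by at most $(D+1)\zeta$, so Equation (A1) holds in all layers. Consequently $e^m=(\nu+O(\xi))\xi^\kappa$. Every other monomial with a nonzero coefficient in $V$ is $O(\xi^{\kappa+1})$. Therefore
$$z^{(j+1)}-z^{(j)}=\xi^{\kappa+1}\big(\nu W(z^{(j)})+O(\xi)\big).$$

If $\nu\ge1$, interpolate linearly with time step $\nu\xi^{\kappa+1}$. Since $W$ is Lipschitz on $\Delta$, this gives an $O(\xi)$-solution of duration $\nu s$. If $\nu=0$, the total displacement is $O(s\xi)$. Taking $\xi$ to be a sufficiently small constant multiple of $\varepsilon/\bar s$ proves the lemma. ∎

**Proof of the coverage property in Section 6.4.** Fix one LT live edge, or none, at each node. Let $t_S(v)$ be the live-edge distance from $S$ and the rival seeds to $v$. This is the activation time of $v$. The node adopts $A$ exactly when a path of positive-weight edges leads from $S$ to $v$ with strictly increasing finite values of $t_S$.

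Take such a path, and let $u$ be its last node with $t_S(u)<t_\emptyset(u)$. The first seed on the backward live path from $u$ is some $s\in S$. With the seed set $\{s\}$, the node $u$ adopts $A$ at the same time. The later nodes of the path also keep their times, because $t_S\le t_{\{s\}}\le t_\emptyset$. Hence $v$ adopts $A$ under $\{s\}$ at the same time as under $S$.

Conversely, take such a path for $\{s\}$ and enlarge the seed set to $S$. If no time on the path decreases, the path remains valid. Otherwise, the last node whose time decreases is reached from $S$ by a live path, and the remainder of the old path is still valid.

Thus $v$ adopts $A$ by step $\tau$ under $S$ exactly when it does so under $\{s\}$ for some $s\in S$. ∎
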